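\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\br}{\textnormal{\textbf{BR}}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\mi}{m_{\mathrm{in}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\renewcommand{\theass}{\Alph{ass}}
\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title[Mesh-independent linear rate without monotonicity]{A mesh-independent linear rate for analytic second-order mean field games, without monotonicity or potential}
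\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article deals with the computation of equilibria of second-order mean field games on the torus, for data that are analytic in the momentum and in the density and that satisfy a standard a priori bound. No monotonicity, potential structure, uniqueness or stability is assumed. We construct an algorithm whose output, after $k$ best responses of the theta-scheme on a mesh of size $h$ satisfying a CFL condition, lies within $C(c^k+h^r)$ of a fixed equilibrium of the continuous game, for any given $r<1$. This equilibrium minimizes a prescribed analytic criterion among all equilibria. The constants $C$ and $c<1$ depend on the game, in a non-effective way, but not on the mesh. A second algorithm solves the discrete system up to a residual $\varepsilon$ with a number of best responses polylogarithmic in $1/\varepsilon$, with constants that depend only on bounds on the data. For couplings of finite smoothness, no deterministic method has the latter property.
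\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context and main contributions}

We study the computation of equilibria of second-order mean field games (MFGs), the models of large stochastic differential games due to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}. Given $\sigma>0$, we consider the following system on $Q=[0,1]\times\T^d$:
\begin{equation}\label{eq:mfg}\tag{MFG}
\left\{\begin{array}{ll}
\text{(i)} & -\partial_t u-\sigma\Delta u+H(t,x,\nabla u,m(t))=0,\\[0.2em]
\text{(ii)} & \partial_t m-\sigma\Delta m-\dv\big(m\,H_p(t,x,\nabla u,m(t))\big)=0,\\[0.2em]
\text{(iii)} & m(0)=\mi,\qquad u(1)=g(\cdot,m(1)).
\end{array}\right.
\end{equation}
Many solvers are built from \emph{best responses}. One freezes the density in $H$ and $g$, solves the Hamilton-Jacobi-Bellman equation (i), and then solves the Fokker-Planck equation (ii). A method is mesh-independent, in the spirit of \cite{ABPR}, if the number of best responses needed for a given accuracy stays bounded as the grid is refined.

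Liu and Pfeiffer \cite{LP} established this property for the generalized Frank-Wolfe algorithm, which contains fictitious play \cite{CH} and was analyzed at the continuous level in \cite{LaP}. For the theta-scheme of \cite{BLP}, they bound the distance between the $k$-th iterate and the continuous solution by
\begin{equation}\label{eq:goal}
C(c^k+h^r),\qquad c\in(0,1),
\end{equation}
where $h$ is the space step and $r<1$. Their game must be both potential and monotone. In their conclusion they point out that the method is tied to the first property, and that global convergence is lost without the second.

The other rates that we know of also use some structure. The fully discrete analysis of \cite{NS} assumes a potential and monotonicity. Methods for non-potential games, such as \cite{NLC,BEVZ}, exploit monotonicity; see also \cite{YCLZ} for rates of fictitious play in certain non-potential games. The algorithms of \cite{Light} concern stationary games with low-dimensional interactions. Without monotonicity, the closest results are local and concern \emph{stable} equilibria, at which the linearized system is invertible. These were introduced by Briani and Cardaliaguet \cite{BC}. In a stationary setting, Berry, Ley and Silva \cite{BLS} prove error estimates and local convergence of Newton's method near them. On the negative side, finite-state MFGs with Lipschitz data are PPAD-complete \cite{YGH}.

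The aim of this article is to obtain \eqref{eq:goal} with analyticity in place of all these structural conditions. We assume that $H$ and $g$ are analytic in $(p,m)$, and that either the data are Lipschitz in $x$ or $H_p$ is bounded. The precise conditions are Assumptions \ref{ass:A} and \ref{ass:B}. They cover the quadratic Hamiltonian with a linear coupling of any sign and without symmetry, and, for bounded $H_p$, local couplings and congestion. Under a CFL condition, we prove the following.
\begin{itemize}
\item One algorithm achieves \eqref{eq:goal}, in the supremum norm, for every such game (Theorem \ref{thm:linear}). It needs no initial guess. The equilibria may all be degenerate, and they may form continua. The limit is the same for all meshes, and it minimizes a prescribed analytic criterion among all equilibria.
\item The discrete system itself is solved up to a residual $\varepsilon$ with $O(\log^{N+1}(1/\varepsilon))$ best responses, where $N$ and the constant depend only on bounds on the data (Theorem \ref{thm:uniform}).
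\item The second statement fails for couplings of any finite smoothness (Proposition \ref{prop:lower}).
\end{itemize}

The starting point is a remark of \cite{LP}: the plain best-response iteration converges when the viscosity is large. On small scales the viscosity always dominates. The fine scales can therefore be eliminated by a contraction. What remains is an analytic equation $G_h(\xi)=0$ whose dimension does not depend on the mesh, with $G_h=G_0+O(h^r)$.

The main difficulty is that the zeros of $G_0$ may be singular. Solving the discrete equation is then not the right goal: the real zero of $\xi^3-h^r$ lies at distance $h^{r/3}$ from that of $\xi^3$. We show that some optimal zero of $G_0$ is a \emph{regular} zero of another system, whose equations are polynomials with rational coefficients in the derivatives of the reduced data. There are only countably many such systems. A suitable one is identified with a logarithmic number of best responses, and Newton's method is applied to it.

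Several ideas are borrowed. The elimination of fine scales is a global Lyapunov-Schmidt reduction, related to determining modes \cite{FP}, to Amann's reduction \cite{Am} and to the recursive projection method \cite{SK}. Adding derivatives to regularize a zero is known as deflation \cite{OWM,LVZ}. Our Lemma \ref{lem:deflation} adapts a desingularization argument of Wilkie \cite{Wi}. Selecting the first item of a list that survives sharper and sharper tests goes back to Gold \cite{Go}.

These are complexity results, and we do not claim that the algorithms are practical. We work in exact arithmetic and count best responses. The constants of Theorem \ref{thm:linear} are not effective. For monotone potential games, the method of \cite{LP} is far simpler and needs no analyticity.

The plan is as follows. Section \ref{sec:mfg} shows that the discrete best response is holomorphic, smoothing and consistent, uniformly in the mesh. Section \ref{sec:newton} presents the algorithm in a finite-dimensional setting. Section \ref{sec:main} carries out the reduction and contains the main results.

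\subsection{Notation}

The symbol $\|\cdot\|$ stands for the supremum norm and for the associated operator norms. We use the Euclidean norm on $\C^d$ and the maximum norm on $\C^N$, both written $|\cdot|$.

Let $\mathbb{B}$ be the Banach space of bounded complex Borel functions on $\T^d$. Let $\mathcal{D}\subset\mathbb{B}$ be the set of probability densities, and $\mathcal{D}_R$ the subset of those bounded by $R$. Let $\mathcal{X}$ be the Banach space of maps $[0,1]\to\mathbb{B}$ that are uniform limits of step functions, regarded as functions on $Q$. We set
\begin{gather*}
\mathcal{C}_R=\{\mu\in\mathcal{X} \mid \mu(t)\in\mathcal{D}_R \text{ for all } t\},\\
\omega_\eta(\varphi)=\sup\big\{|\varphi(t,x)-\varphi(s,y)| \;\big|\; |t-s|\le\eta^2,\ |x-y|_\infty\le2\eta\big\}.
\end{gather*}
Momenta $p$ and source terms are bounded Borel functions on $[0,1)\times\T^d$. We write $H[p,\mu](t,x)=H(t,x,p(t,x),\mu(t))$, and likewise for $H_p$.

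We freely use Cauchy's estimates in Banach spaces. We also use the fact that a bounded map into a space of bounded functions is holomorphic as soon as its point evaluations are.

\section{Analytic mean field games and their discretization}\label{sec:mfg}

\subsection{Problem formulation}

We fix $r\in(0,1)$ and $\theta\in(1/2,1)$. All data take real values at real arguments.

\begin{ass}[Analyticity]\label{ass:A}
The density $\mi\in\mathcal{D}$ is Lipschitz continuous, and $H$ is Borel in $(t,x)$. For every $R\geq1$ there exist $\delta_R,L_R>0$ such that:
\begin{enumerate}
\item for all $(t,x)$, the function $H(t,x,\cdot,\cdot)$ is holomorphic and bounded by $L_R$ on the $\delta_R$-neighborhood of $\{p\in\R^d \mid |p|\le R\}\times\mathcal{D}_R$ in $\C^d\times\mathbb{B}$;
\item the map $\mu\mapsto g(\cdot,\mu)\in W^{2,\infty}(\T^d)$ is holomorphic and bounded by $L_R$ on the $\delta_R$-neighborhood of $\mathcal{D}_R$.
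\end{enumerate}
\end{ass}

\begin{ass}[A priori bound]\label{ass:B}
One of the following holds.
\begin{enumerate}
\item[(a)] There exists $L_0$ such that, for $p\in\R^d$ and $\mu\in\mathcal{D}$, the functions $H(t,\cdot,p,\mu)$ and $g(\cdot,\mu)$ are Lipschitz with constants $L_0(1+|p|)$ and $L_0$. Moreover, $H_p$ is bounded on $Q\times\mathcal{B}\times\mathcal{D}$ for every bounded $\mathcal{B}\subset\R^d$.
\item[(b)] $H_p$ is bounded on $Q\times\R^d\times\mathcal{D}$.
\end{enumerate}
\end{ass}

We also fix a criterion $\mathcal{W}(p,m)$ for selecting among equilibria. The choice $\mathcal{W}=0$ is allowed.

\begin{ass}[Criterion]\label{ass:C}
For every $R\ge1$, the functional $\mathcal{W}$ is holomorphic and bounded by $L_R$ on the $\delta_R$-neighborhood of $\{p \text{ real} \mid \|p\|\le R\}\times\mathcal{C}_R$.
\end{ass}

These assumptions are in force throughout, except in Proposition \ref{prop:lower}. A constant is called \emph{structural} if it depends only on $d$, $\sigma$, $\theta$, $r$, $\|\mi\|_{W^{1,\infty}}$ and the bounds in the three assumptions. In this section, $C$ denotes a structural constant.

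\begin{rem}
Let $g\in W^{2,\infty}(\T^d)$ be independent of $\mu$. Case (a) contains
\[
H=\tfrac12|p|^2-\int_{\T^d}\mathsf{K}(t,x,y)\mu(y)\,dy
\]
for any bounded Borel kernel that is uniformly Lipschitz in $x$. Case (b) contains
\[
H=\frac{\sqrt{1+|p|^2}}{1+\mu(x)}-f(\mu(x))
\]
for any $f$ analytic near $[0,\infty)$. In the first example, if $\mathsf{K}$ is symmetric, one may take
\[
\mathcal{W}(p,m)=\frac12\int_Q|p|^2m+\frac12\int_0^1\!\!\iint\mathsf{K}(t,x,y)m(t,x)m(t,y)\,dx\,dy\,dt+\int_{\T^d} g\,m(1).
\]
This is the cost of a mean field control problem, in general non-convex. For smooth data its minimizers are equilibria \cite{BC}, so an equilibrium minimizing $\mathcal{W}$ is a global solution.
\end{rem}

\subsection{The theta-scheme}

Let $\tau=1/T$ and $h$ be reciprocals of positive integers. The cells of the mesh are the products of $[n\tau,(n+1)\tau)$, or of $\{1\}$, with the cubes $x+[-h/2,h/2)^d$, where $x\in(h\mathbb{Z}/\mathbb{Z})^d$. Grid functions are regarded as constant on cells, and $\varphi_n$ is the value at time $n\tau$. The operator $P_h$ averages over cells. It maps $\mathcal{C}_R$ into itself.

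With the centered differences $\nabla_h$, $\dv_h$ and the usual discrete Laplacian $\Delta_h$, we set
\[
A=(\Id-\theta\sigma\tau\Delta_h)^{-1},\qquad B=\Id+(1-\theta)\sigma\tau\Delta_h,\qquad S=AB,\qquad V_k=AS^{k-1}.
\]
The response to a belief $\mu\in\mathcal{X}$ is computed by two recursions:
\begin{equation}\label{eq:scheme}
\begin{aligned}
&u_T=P_hg(\cdot,\mu(1)),\qquad p_n=\nabla_hAu_{n+1},\qquad u_n=Su_{n+1}-\tau\big(P_hH[p,\mu]\big)_n,\\
&m_0=P_h\mi,\qquad m_{n+1}=Sm_n+\tau A\dv_h\big(P_h(H_p[p,\mu]\,m)\big)_n.
\end{aligned}
\end{equation}
This is the scheme of \cite{BLP,LP}, except that we average all data over cells. As in those papers, we impose
\begin{equation}\label{eq:cfl}\tag{CFL}
\tau\le\frac{h^2}{2d(1-\theta)\sigma},\qquad h\le\frac{2(1-\theta)\sigma}{M},
\end{equation}
with a structural constant $M$ fixed below. The subscript $h$ refers to the whole mesh. Summing the recursions gives
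\begin{equation}\label{eq:duhamel}
p=\mathcal{G}_hg(\cdot,\mu(1))-\mathcal{K}_hH[p,\mu],\qquad m=\mathcal{M}_h\mi+\mathcal{L}_h\big(H_p[p,\mu]\,m\big),
\end{equation}
where
\begin{align*}
(\mathcal{G}_h\psi)_n&=V_{T-n}\nabla_hP_h\psi, & (\mathcal{K}_h\varphi)_n&=\tau\sum_{n<j<T}V_{j-n}\nabla_h(P_h\varphi)_j,\\
(\mathcal{M}_h\psi)_n&=S^nP_h\psi, & (\mathcal{L}_h\varphi)_n&=\tau\sum_{0\le j<n}V_{n-j}\dv_h(P_h\varphi)_j.
\end{align*}

We treat the continuous problem as the mesh $h=0$, with $P_0=\Id$, $E_t=e^{\sigma t\Delta}$ and
\begin{align*}
\mathcal{G}_0\psi(t)&=\nabla E_{1-t}\psi, & \mathcal{K}_0\varphi(t)&=\int_t^1\nabla E_{s-t}\varphi(s)\,ds,\\
\mathcal{M}_0\psi(t)&=E_t\psi, & \mathcal{L}_0\varphi(t)&=\int_0^t\dv E_{t-s}\varphi(s)\,ds.
\end{align*}
An \emph{equilibrium} is a real bounded solution $(p,m)$ of \eqref{eq:duhamel} with $\mu=m\in\bigcup_R\mathcal{C}_R$. For $h=0$, this means a mild solution of \eqref{eq:mfg} with $p=\nabla u$ and $m$ bounded.

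For $h>0$ set $[t]=\tau\lfloor t/\tau\rfloor$, and for $h=0$ set $[t]=t$. Given $\beta>0$, the \emph{weighted norm} is $\sup e^{-\beta(1-[t])}|\varphi|$ when we deal with $\mathcal{K}_h$, and $\sup e^{-\beta[t]}|\varphi|$ when we deal with $\mathcal{L}_h$.

\begin{lem}[Linear estimates]\label{lem:linear}
Let $h=0$, or let the first inequality of \eqref{eq:cfl} hold.
\begin{enumerate}
\item For the weighted norms, $\mathcal{K}_h$ and $\mathcal{L}_h$ have norm at most $C\beta^{-1/2}$. Moreover, $\|\mathcal{G}_h\psi\|\le C\|\nabla\psi\|$ and $\|\mathcal{M}_h\psi\|\le\|\psi\|$.
\item We have $\|\mathcal{K}_h-\mathcal{K}_0\|+\|\mathcal{L}_h-\mathcal{L}_0\|\le Ch^r$, and
\[
\|(\mathcal{G}_h-\mathcal{G}_0)\psi\|\le Ch^r\|\psi\|_{W^{2,\infty}},\qquad \|(\mathcal{M}_h-\mathcal{M}_0)\psi\|\le Ch^r\|\psi\|_{W^{1,\infty}}.
\]
\item For all $\eta>0$, $\omega_\eta(\mathcal{L}_h\varphi)\le C(\eta+h)^r\|\varphi\|$ and $\omega_\eta(\mathcal{M}_h\psi)\le C(\eta+h)^r\|\psi\|_{W^{1,\infty}}$.
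\end{enumerate}
\end{lem}

\begin{proof}
For $h=0$, point (1) follows from the bounds $\|\nabla^jE_t\|\le C_jt^{-j/2}$. These bounds also give the classical fact that $\mathcal{K}_0\varphi$, $\mathcal{L}_0\varphi$, $\mathcal{G}_0\psi$ and $\mathcal{M}_0\psi$ are $r$-H\"older for the distance $|x-y|+|t-s|^{1/2}$, with constants controlled by the norms appearing in (2). Thus (3) follows from (2). Now let $h>0$.

\textbf{Step 1.} We let the difference operators act on all of $\mathbb{B}$. The operators $A$, $B$ and $S$ are averages of translations, so they have norm one and commute with convolutions. Note that $\tau\le Ch^2$.

Let $D_i$ be the forward difference in direction $i$. The operator $e^{s\Delta_h}$ is the average of the translations by $h(X-X')$, where the coordinates of $X$ and $X'$ are independent Poisson variables of mean $\lambda=s/h^2$. Since
\[
\mathbb{E}\phi(X_i+1)-\mathbb{E}\phi(X_i)=\mathbb{E}\big[(X_i/\lambda-1)\phi(X_i)\big],
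\]
we have $\|D_ie^{s\Delta_h}\|\le h^{-1}\lambda^{-1/2}=s^{-1/2}$.

Next, $A^k=\mathbb{E}\exp(\theta\sigma\tau Z\Delta_h)$, where $Z$ has the Gamma law of shape $k$. For $k\geq2$ we have $\mathbb{E}Z^{-1}=(k-1)^{-1}$, hence $\|D_iA^k\|\le C(k\tau)^{-1/2}$. Splitting $A^k$ into $|\alpha|$ factors, and using also $\|D_i\|\le2/h$, we obtain
\begin{equation}\label{eq:smooth}
\|D^\alpha A^k\|\le C(k\tau+h^2)^{-|\alpha|/2},\qquad k\ge0,\quad|\alpha|\le5.
\end{equation}
Point (1) follows, because $V_k=A^kB^{k-1}$ and $\tau\sum_{k\ge1}(k\tau)^{-1/2}e^{-\beta k\tau}\le\sqrt{\pi/\beta}$.

\textbf{Step 2.} Let $\Theta$ be the sliding average over a cube of side $h$. It agrees with $P_h$ at the nodes, and $\partial_i\Theta$ is the product of $D_i$ and an average of translations. Fix $t=k\tau\in(0,1]$ and $V\in\{S^k,V_k\}$. If $i+j=k-1$ and $|\alpha|\le5$, then \eqref{eq:smooth} or the smoothing of $E_{i\tau}$ gives
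\[
\|\partial^\alpha S^jE_{i\tau}\Theta^5\|\le C(t+h^2)^{-|\alpha|/2}.
\]
From $S-\Id=\sigma\tau\Delta_hA$ and $A-\Id=\theta\sigma\tau\Delta_hA$, Taylor's formula yields
\[
\|(S-E_\tau)\chi\|\le C\tau h^2\|\nabla^4\chi\|,\qquad\|(V-S^k)\chi\|\le C\tau\|\nabla^2S^{k-1}\chi\|.
\]
Writing $S^k-E_t=\sum_{i+j=k-1}(S-E_\tau)S^jE_{i\tau}$, we deduce that
\[
\|(V-E_t)\Theta^5\psi\|\le Ch^2(t+h^2)^{-1/2}\|\nabla\psi\|,\qquad\|(V-E_t)\nabla\Theta^5\|\le Ch^2(t+h^2)^{-3/2}.
\]
We insert these bounds in the identities
\begin{align*}
V\Theta-E_t&=V(\Theta-\Theta^5)+(V-E_t)\Theta^5+E_t(\Theta^5-\Id),\\
V\nabla_h\Theta-\nabla E_t&=(\Id-\Theta^5)V\nabla_h\Theta+(\nabla_h\Theta-\nabla)V\Theta^5+(V-E_t)\nabla\Theta^5+(\Theta^5-\Id)\nabla E_t.
\end{align*}
The remaining terms are handled with \eqref{eq:smooth} and the inequalities $\|(\Theta-\Id)\chi\|\le Ch\|\nabla\chi\|$ and $\|(\nabla_h\Theta-\nabla)\chi\|\le Ch^2\|\nabla^3\chi\|$. The result is
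\begin{equation}\label{eq:kernel}
\|(V\Theta-E_t)\psi\|\le Ch\|\nabla\psi\|,\qquad\|V\nabla_h\Theta-\nabla E_t\|\le Ch/t.
\end{equation}

\textbf{Step 3.} For $s\in(t-\tau,t]$ we have $\|\nabla E_s-\nabla E_t\|\le C\tau s^{-3/2}$. Use \eqref{eq:kernel} if $s\ge h^2$, and \eqref{eq:smooth} otherwise, to get
\[
\|V_k\nabla_h\Theta-\nabla E_s\|\le C\min\{s^{-1/2},h/s\}\le Ch^rs^{-(1+r)/2}.
\]
The right-hand side is integrable in $s$. Hence, at every node $x$, both
\[
(\mathcal{L}_h\varphi)_n(x)-\mathcal{L}_0\varphi(n\tau,x)\qquad\text{and}\qquad(\mathcal{K}_h\varphi)_n(x)-\mathcal{K}_0\varphi((n+1)\tau,x)
\]
are bounded by $Ch^r\|\varphi\|$. The nodal estimates for $\mathcal{M}_h$ and $\mathcal{G}_h$ follow from the first bound in \eqref{eq:kernel} and from $\|\nabla_h\psi-\nabla\psi\|\le Ch\|\nabla^2\psi\|$. The H\"older continuity recalled above extends all these estimates to whole cells.
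\end{proof}

\subsection{The best-response mapping}

\begin{prop}\label{prop:br}
There exist structural constants $M,R,L\ge1$ and $\delta\in(0,1]$ such that the following holds for $h=0$ and for every mesh satisfying \eqref{eq:cfl}. Let $\mathcal{C}=\mathcal{C}_R$, and let $\mathcal{U}$ be the open $\delta$-neighborhood of $\mathcal{C}$ in $\mathcal{X}$.
\begin{enumerate}
\item For $\mu\in\mathcal{U}$, system \eqref{eq:duhamel} has a solution $(\bp_h(\mu),\br_h(\mu))$, which is real if $\mu$ is real. The maps $\bp_h$, $\br_h$ and $\mathcal{W}(\bp_h,\br_h)$ are holomorphic, bounded by $L$ and $L$-Lipschitz on $\mathcal{U}$.
\item On $\mathcal{U}$, these three maps differ from their counterparts for $h=0$ by at most $Lh^r$.
\item If $\mu\in\mathcal{U}$ is real, then $\br_h(\mu)\in\mathcal{C}$. The equilibria are exactly the pairs $(\bp_h(m),m)$ with $m=\br_h(m)\in\mathcal{C}$.
\item For all $\mu,\mu'\in\mathcal{U}$ and $\eta>0$,
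\[
\omega_\eta(\br_h(\mu))\le L(\eta+h)^r,\qquad\omega_\eta\big(\br_h(\mu)-\br_h(\mu')\big)\le L(\eta+h)^r\|\mu-\mu'\|.
\]
\end{enumerate}
\end{prop}

\begin{proof}
We repeatedly use the following consequence of Lemma \ref{lem:linear}(1). Let $\mathcal{T}$ be $\mathcal{K}_h$ or $\mathcal{L}_h$, and let $\Phi(t,x,\cdot)$ be uniformly Lipschitz. For some $\beta$ determined by the Lipschitz constant, $z\mapsto a+\mathcal{T}\Phi[z]$ is a $\frac12$-contraction for the weighted norm. Consequently,
\begin{equation}\label{eq:volterra}
z=a+\mathcal{T}\Phi[z],\quad z'=a'+\mathcal{T}\Phi[z']\qquad\Longrightarrow\qquad\|z-z'\|\le2e^\beta\|a-a'\|.
\end{equation}
For \eqref{eq:volterra}, it suffices that $\Phi$ be Lipschitz on a set containing the values of $z$ and $z'$.

\textbf{Step 1.} Let $\mu\in\mathcal{C}_{R'}$, with $R'$ arbitrary. We claim that the first equation of \eqref{eq:duhamel} has a unique bounded real solution, and that $\|p\|\le\bar p(R')$ and $\|H_p[p,\mu]\|\le M_0$, where $M_0$ does not depend on $R'$. We set $M=M_0+1$. Uniqueness follows from \eqref{eq:volterra}. In case (b), the rest of the claim follows from the contraction property.

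In case (a), let $\bar p=e^{\sqrt dL_0}(1+\sqrt dL_0)$, and let $M_0$ bound $H_p$ for $|p|\le\bar p$. Suppose first that $h>0$, and set $\lambda_n=\max_i\|D_iu_n\|$. Then $\lambda_T\le L_0$ and $\|p_n\|\le\sqrt d\lambda_{n+1}$. If $\|p_n\|\le\bar p$, taking differences in \eqref{eq:scheme} gives
\[
D_iu_n=(B-\tau b\cdot\nabla_h)D_iAu_{n+1}+\tau e,\qquad\|b\|\le M_0,\quad\|e\|\le L_0(1+\sqrt d\lambda_{n+1}).
\]
By \eqref{eq:cfl}, the coefficients of $B-\tau b\cdot\nabla_h$ are nonnegative and add up to one. Therefore
\[
1+\sqrt d\lambda_n\le(1+\sqrt dL_0\tau)(1+\sqrt d\lambda_{n+1}),
\]
and $\|p\|\le\bar p$ by backward induction.

For $h=0$, compose $H$ with the projection of $p$ onto the ball of radius $\bar p$. The truncated equation has a bounded solution. By Lemma \ref{lem:linear}(2) and \eqref{eq:volterra}, it is the uniform limit of the discrete solutions. It is thus bounded by $\bar p$ and solves the original equation.

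\textbf{Step 2.} For any complex field $b$ with $\|b\|\le M$, the equation $m=\mathcal{M}_h\mi+\mathcal{L}_h(bm)$ has a unique bounded solution, given by a Neumann series. It satisfies $\|m\|\le R$ for a structural constant $R\geq1$. If $b$ is real and $h>0$, the recursion preserves sign and mass by \eqref{eq:cfl}, so that $m\in\mathcal{C}$. The same holds for $h=0$, by passing to the limit as in Step 1. In particular, the density of every equilibrium lies in $\mathcal{C}$.

\textbf{Step 3.} Let $R_1=\max\{R,\bar p(R)\}$ and $\delta_1=\delta_{R_1}/2$. By Cauchy's estimates, $H$, $H_p$, $g$ and $\mathcal{W}$ are bounded and Lipschitz on the $\delta_1$-neighborhoods of the sets in Assumptions \ref{ass:A} and \ref{ass:C}, taken with $R_1$.

Let $\hat\mu\in\mathcal{C}$, with response $(\hat p,\hat m)$, and let $\|\mu-\hat\mu\|<2\delta$. Consider the map
\[
p\mapsto\mathcal{G}_hg(\cdot,\mu(1))-\mathcal{K}_hH[p,\mu]
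\]
on the weighted ball of center $\hat p$ and radius $e^{-\beta}\delta_1/2$. It is a $\frac12$-contraction, and it moves $\hat p$ by at most $C\delta$. For $\delta$ small, it therefore has a fixed point $p$, and $\|p-\hat p\|\le C\delta$. This fixed point is holomorphic in $\mu$, being a uniform limit of Picard iterates, and it is real if $\mu$ is real. By \eqref{eq:volterra}, it does not depend on the choice of $\hat\mu$.

Decreasing $\delta$, we get $\|H_p[p,\mu]\|\le M$. Step 2 then provides $m$, holomorphic in $\mu$, and \eqref{eq:volterra} gives $\|m-\hat m\|\le C\delta$. After a last decrease of $\delta$, the pair $(p,m)$ lies in the set where $\mathcal{W}$ is bounded and Lipschitz. The three maps are now holomorphic and bounded on the $2\delta$-neighborhood of $\mathcal{C}$, hence Lipschitz on the convex set $\mathcal{U}$. This proves (1) and (3).

\textbf{Step 4.} By Lemma \ref{lem:linear}(2), the continuous response solves the discrete equations \eqref{eq:duhamel} up to errors bounded by $Ch^r$. Applying \eqref{eq:volterra} to the first equation and then to the second gives (2). Finally, $\br_h(\mu)=\mathcal{M}_h\mi+\mathcal{L}_h\varphi(\mu)$, where $\varphi(\mu)=H_p[\bp_h(\mu),\mu]\,\br_h(\mu)$ is bounded and Lipschitz in $\mu$. So (4) follows from Lemma \ref{lem:linear}(3).
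\end{proof}

\section{Deflated Newton algorithm: the finite-dimensional case}\label{sec:newton}

Let $K\subset\R^N$ be compact and convex, let $\kappa\in(0,1]$ and $L_1\ge1$, and set $U_a=\{\xi\in\C^N \mid \dist(\xi,K)<a\}$. We consider maps $(G_h,W_h)\colon U_{4\kappa}\to\C^N\times\C$, indexed by meshes with $0\le h\le1$.

\begin{ass}\label{ass:D}
\begin{enumerate}
\item The maps $(G_h,W_h)$ are holomorphic, real at real points and bounded by $L_1$. They differ from $(G_0,W_0)$ by at most $L_1h^r$.
\item The set $Z$ of real zeros of $G_0$ is nonempty and contained in $K$.
\item Given a real $\xi\in U_{4\kappa}$ and an integer $l\ge0$, one can compute a real approximation of $(G_h,W_h)(\xi)$ with error at most $L_12^{-l}$, at cost $l+1$.
\end{enumerate}
\end{ass}

We denote by $W^*$ the minimum of $W_0$ on the compact set $Z$, and by $Z^*$ the set of minimizers.

\subsection{Algorithm and convergence result}

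A \emph{differential polynomial} is a polynomial with rational coefficients in $\xi_1,\dots,\xi_N$ and in symbols standing for $G^1,\dots,G^N,W$ and their partial derivatives. Differential polynomials form a countable ring, which is stable under differentiation. If $F$ is an $N$-tuple of them, $F_h$ denotes the map obtained by substituting $(G_h,W_h)$.

Cauchy's estimates provide a number $L_F\geq1$, depending only on $F$, $K$, $\kappa$ and $L_1$, such that every $DF_h$ is $L_F$-Lipschitz on $U_{2\kappa}\cap\R^N$. We set
\[
\rho=\min\{\kappa,1/(8L_F)\},\qquad\varepsilon_j=\rho\,2^{-2^j}.
\]
We write $C_F$ for constants that depend on the same quantities as $L_F$.

\begin{lem}\label{lem:eval}
On $U_{2\kappa}\cap\R^N$ we have $|F_h-F_0|+\|DF_h-DF_0\|\le C_Fh^r$. At any point of this set, $F_h$ and $DF_h$ can be computed within $\varepsilon\in(0,\frac12]$ at cost $C_F\log(1/\varepsilon)$.
\end{lem}

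\begin{proof}
The first claim follows from Cauchy's estimates. For the second, let $a$ be the highest order of the derivatives appearing in $F$ and $DF$. We replace these derivatives by forward differences of step $s\le\kappa/(a+1)$. This uses at most $(a+1)^N$ points of $U_{3\kappa}$. If each value is computed at cost $l+1$, the error is at most $C_F(s+2^{-l}s^{-a})$. Take $s$ to be a small multiple of $\varepsilon$, and $l=\lceil(a+1)\log_2(1/s)\rceil$.
\end{proof}

A \emph{candidate} is a pair $(F,\zeta)$ with $\zeta\in\mathbb{Q}^N\cap U_\kappa$. Its \emph{cube} is $\zeta+[-\rho,\rho]^N$. We fix an enumeration of all candidates. The \emph{Newton run} of length $J$ starts from $\xi_0=\zeta$ and sets
\[
\xi_{j+1}=\xi_j-\tilde D_j^{-1}\tilde F_j,\qquad0\le j<J,
\]
where $\tilde F_j$ and $\tilde D_j$ approximate $F_h(\xi_j)$ and $DF_h(\xi_j)$ within $\varepsilon_{j+1}/8$. The run \emph{fails} if some $\tilde D_j$ is singular or some iterate leaves the cube. By Lemma \ref{lem:eval}, it costs at most $C_F2^J$.

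\begin{alg}[Deflated Newton algorithm]\label{alg:1}
Given a budget $k\ge2$, set $\epsilon=k^{-1}+h^{r/2}$. Let $J_0$ be the least integer with $2^{2^{J_0}}\ge k^2$.
\begin{itemize}
\item \textbf{Step 1: Screening.} Go through the candidates in order, for as long as the total cost does not exceed $k/2$. For each one, perform the run of length $J_0$. If it does not fail, compute approximations $\tilde F,\tilde D,\tilde G,\tilde W$ of $F_h(\zeta)$, $DF_h(\zeta)$, $G_h(\xi_{J_0})$, $W_h(\xi_{J_0})$ within $k^{-2}$. Accept the candidate if
\[
\|\tilde D-\Id\|\le\tfrac18+\epsilon,\qquad|\tilde F|\le\tfrac{\rho}{16}+\epsilon,\qquad|\tilde G|\le\epsilon.
\]
\item \textbf{Step 2: Selection.} Let $w$ be the least value of $\tilde W$ among the accepted candidates. Select the first accepted candidate such that $\tilde W\le w+1/\log(1+1/\epsilon)$.
\item \textbf{Step 3: Refinement.} For the selected candidate, perform the longest run whose cost is guaranteed not to exceed $k/2$. Return its last iterate.
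\end{itemize}
If no candidate is accepted, or if the last run fails, return a fixed element of $K$.
\end{alg}

\begin{prop}\label{prop:newton}
Under Assumption \ref{ass:D}, there exist $z\in Z^*$, $C>0$ and $c\in(0,1)$ such that, for all meshes and all $k\ge2$, the output $\xi\in U_{2\kappa}\cap\R^N$ of Algorithm \ref{alg:1} satisfies
\[
|\xi-z|\le C(c^k+h^r).
\]
\end{prop}

\subsection{Convergence analysis}

\begin{lem}[Desingularization]\label{lem:deflation}
There exist $z\in Z^*$ and an $N$-tuple $F$ of differential polynomials such that $F_0(z)=0$ and $DF_0(z)$ is invertible.
\end{lem}

\begin{proof}
We omit the subscript $0$. Consider the points $z\in Z^*$ together with the families $F^1,\dots,F^j$ of differential polynomials that vanish at $z$ and have linearly independent gradients there. The empty family is allowed. Choose $z$ and a family with $j$ maximal, and suppose that $j<N$.

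After renumbering the coordinates, the matrix $\mathsf{J}=(\partial_bF^a)_{a,b\le j}$ is invertible at $z$. Let $\mathsf{d}=\det\mathsf{J}$, with $\mathsf{d}=1$ if $j=0$. Near $z$, the set $Y=\{F^1=\dots=F^j=0\}$ is an analytic graph over $(\xi_{j+1},\dots,\xi_N)$. For $i>j$, define the vector field
\[
X_i=\mathsf{d}\,\partial_i-\sum_{a,b\le j}(\operatorname{adj}\mathsf{J})_{ba}\,(\partial_iF^a)\,\partial_b.
\]
It maps differential polynomials to differential polynomials, and it annihilates $F^1,\dots,F^j$. In the coordinates of the graph, its restriction to $Y$ is $\mathsf{d}\,\partial/\partial\xi_i$.

Let $\Phi$ be a differential polynomial that is not constant on $Y$ near $z$. By analyticity, the restriction of $\Phi-\Phi(z)$ to $Y$ vanishes at $z$ to some finite order $n\ge1$. Since $\mathsf{d}(z)\ne0$, there are indices such that $X_{i_1}\cdots X_{i_n}\Phi(z)\ne0$. Set $\Psi=X_{i_2}\cdots X_{i_n}\Phi$, with $\Psi=\Phi$ if $n=1$. As $X_{i_1}\Psi(z)\ne0$, the gradient of $\Psi$ at $z$ is independent of those of $F^1,\dots,F^j$. By the maximality of $j$, we must have $\Psi(z)\neq0$. But $\Psi(z)=0$ whenever $n\ge2$ or $\Phi(z)=0$. Hence $n=1$ and $\Phi(z)\ne0$.

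The components of $G$ vanish at $z$, so they must be constant on $Y$ near $z$. Thus $Y\subset Z$ near $z$, and $z$ is a local minimizer of $W$ on $Y$. This excludes $n=1$ for $\Phi=W$. So $W$ is constant as well, and $Y\subset Z^*$ near $z$.

Now pick $z'\in Y$ close to $z$ whose last coordinate $q$ is rational. The polynomials $F^1,\dots,F^j,\xi_N-q$ vanish at $z'\in Z^*$, and their gradients there are independent. This contradicts the maximality of $j$.
\end{proof}

We call a candidate \emph{regular} if
\begin{equation}\label{eq:regular}
\|DF_0(\zeta)-\Id\|\le\tfrac18,\qquad|F_0(\zeta)|\le\tfrac{\rho}{16}.
\end{equation}

\begin{lem}\label{lem:run}
For a regular candidate, $F_0$ has a unique zero $z$ in the cube, which we call its root. If $h$ is small enough, then no run fails, and $|\xi_j-z|\le\varepsilon_j+C_Fh^r$ for all $j$.
\end{lem}

\begin{proof}
For $h$ small, including $h=0$, Lemma \ref{lem:eval} gives $\|DF_h(\zeta)-\Id\|\le\frac14$ and $|F_h(\zeta)|\le\rho/8$. Hence $\|DF_h-\Id\|\le\frac12$ on the cube, and $\xi\mapsto\xi-F_h(\xi)$ is a $\frac12$-contraction of the cube into itself. Its fixed point $z_h$ satisfies $|z_h-\zeta|\le\rho/4$. With $z=z_0$, we have $|z_h-z|\le2|F_h(z)|\le C_Fh^r$.

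We show by induction that $|\xi_j-z_h|\le\varepsilon_j$, which also keeps the iterates in the cube. This holds for $j=0$. If it holds for $j$, then $\|\tilde D_j-\Id\|\le\frac58$, so $\|\tilde D_j^{-1}\|\le3$. Since $L_F\varepsilon_j^2\le\varepsilon_{j+1}/8$ and $\varepsilon_j\le\frac12$, we obtain
\[
|\xi_{j+1}-z_h|\le3\big|\tilde D_j(\xi_j-z_h)-\tilde F_j\big|\le3\Big(\frac{\varepsilon_{j+1}}8\,\varepsilon_j+\frac{L_F}2\,\varepsilon_j^2+\frac{\varepsilon_{j+1}}8\Big)\le\varepsilon_{j+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:newton}]
\textbf{Step 1.} There is a regular candidate whose root lies in $Z^*$. Indeed, take $(z,F)$ from Lemma \ref{lem:deflation}, and multiply $F$ by a rational matrix so that $\|DF_0(z)-\Id\|\le\frac1{16}$. This fixes $\rho$. Any rational $\zeta$ close enough to $z$ then gives a regular candidate with root $z$.

Let $i^*$ be the index of the first regular candidate with a root in $Z^*$. From now on, $z$ denotes this root.

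\textbf{Step 2.} We show that candidate $i^*$ is selected whenever $\epsilon$ is small enough. Note that $\epsilon\to0$ means $k\to\infty$ and $h\to0$, and that $k^{-2}+h^r\le\epsilon^2$.

Screening the first $i^*$ candidates costs at most $C\log k$, so it is completed for small $\epsilon$. Consider one of these finitely many candidates. If it is not regular, it violates \eqref{eq:regular} by a fixed margin, and it is rejected for small $\epsilon$. If it is regular, with root $z'$, then by Lemmas \ref{lem:eval} and \ref{lem:run} its run does not fail, it passes the first two tests, and
\[
(\tilde G,\tilde W)=(G_0,W_0)(z')+O(\epsilon^2).
\]
For small $\epsilon$, it is therefore accepted if and only if $z'\in Z$. In particular, $i^*$ is accepted and $w\le W^*+C\epsilon^2$.

We also need a lower bound on $w$. The \L ojasiewicz inequality \cite[Thm.~6.4 and Rem.~6.5]{BM} states that, on a compact subset of the domain of a real-analytic function, the distance to its zero set is at most a constant times a positive power of its absolute value. Applied to $\sum_i(G_0^i)^2$, it yields $C$ and $\nu\in(0,1]$ such that
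\[
\dist(\xi,Z)\le C|G_0(\xi)|^\nu\qquad\text{on }U_{2\kappa}\cap\R^N.
\]
For an accepted candidate of any index, $|G_0(\xi_{J_0})|\le C\epsilon$, with $C$ independent of the candidate. Since $W_0$ is Lipschitz on $U_{2\kappa}$, it follows that $w\ge W^*-C\epsilon^\nu$.

The tolerance $1/\log(1+1/\epsilon)$ tends to zero more slowly than $\epsilon^\nu$. So candidate $i^*$ meets the selection condition for small $\epsilon$. An accepted candidate of smaller index has a root $z'$ with $W_0(z')>W^*$, so it does not.

\textbf{Step 3.} Let $\epsilon_0$ be the threshold just found. If $\epsilon\le\epsilon_0$, the final run has a length $J$ with $2^J\ge k/C$, and Lemma \ref{lem:run} gives the estimate with $c=2^{-1/C}$. If $\epsilon>\epsilon_0$, then $c^k+h^r$ is bounded from below while $|\xi-z|$ is bounded from above. The estimate then holds after increasing $C$.
\end{proof}

\section{Mesh-independent convergence for second-order MFGs}\label{sec:main}

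\subsection{Reduction to the coarse scales}

With the constants of Proposition \ref{prop:br}, we fix the reciprocal $\eta$ of an integer such that $L(2\eta)^r\le\delta/2$, and we set $\kappa=\delta/8$. A mesh is \emph{admissible} if $h=0$, or if it satisfies \eqref{eq:cfl} and $h\le\eta$.

The coarse grid has time step $\eta^2$ and space step $\eta$. It has
\[
N=(\eta^{-2}+1)\,\eta^{-d}
\]
nodes $(t_a,x_b)$, and this number is structural. For $\varphi\in\mathcal{X}$, let $(\Lambda\varphi)_{a,b}$ be the mean of $\varphi(t_a,\cdot)$ over $x_b+[-\eta/2,\eta/2)^d$. For $\xi\in\C^N$, let $I\xi$ be the piecewise multilinear interpolant. Both $\Lambda$ and $I$ have norm one, and
\begin{equation}\label{eq:approx}
\|(\Id-I\Lambda)\varphi\|\le\omega_\eta(\varphi).
\end{equation}
The polytope
\[
K=\Big\{\xi\in[0,R]^N \;\Big|\; \eta^d\sum_b\xi_{a,b}=1\text{ for all }a\Big\}
\]
satisfies $\Lambda\mathcal{C}\subset K$ and $IK\subset\mathcal{C}$. For $\xi\in U_{4\kappa}$, we define the \emph{inner iteration}
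\begin{equation}\label{eq:inner}
\mu^0=P_hI\xi,\qquad\mu^{l+1}=P_h\big(I\xi+(\Id-I\Lambda)\,\br_h(\mu^l)\big).
\end{equation}
Each step uses one best response, applied to a grid function when $h>0$.

\begin{lem}[Reduction]\label{lem:reduction}
For every admissible mesh, the iterates \eqref{eq:inner} stay in $\mathcal{U}$ and converge to a limit $\mu_h(\xi)\in\mathcal{U}$, with $\|\mu^l-\mu_h(\xi)\|\le2^{-l}$. Set
\[
G_h(\xi)=\Lambda\br_h(\mu_h(\xi))-\xi,\qquad W_h(\xi)=\mathcal{W}\big(\bp_h(\mu_h(\xi)),\br_h(\mu_h(\xi))\big).
\]
\begin{enumerate}
\item We have $\br_h(\mu_h(\xi))-\mu_h(\xi)=P_hIG_h(\xi)$. The real zeros of $G_h$ form a nonempty subset of $K$, which $\mu_h$ maps onto the set of equilibrium densities.
\item The map $\mu_h$ is $2$-Lipschitz, and $\|\mu_h(\xi)-\mu_0(\xi)\|\le Ch^r$ with $C$ structural.
\item Assumption \ref{ass:D} holds with a structural constant $L_1$, the cost being the number of best responses.
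\end{enumerate}
\end{lem}

\begin{proof}
The point $P_hI\xi$ lies at distance less than $\delta/2$ from $\mathcal{C}$. By \eqref{eq:approx} and Proposition \ref{prop:br}(4), the map $\mu^l\mapsto\mu^{l+1}$ is a $\frac12$-contraction on $\mathcal{U}$. It takes its values in the closed ball of center $P_hI\xi$ and radius $\delta/2$, which is contained in $\mathcal{U}$. This gives the convergence, the uniqueness of the fixed point in $\mathcal{U}$, and the Lipschitz bound. As a uniform limit of the iterates, $\mu_h$ is holomorphic, and real at real points.

The identity in (1) is the fixed-point equation, since $P_h\br_h=\br_h$. If $\xi$ is a real zero of $G_h$, then $\mu_h(\xi)$ is an equilibrium density and $\xi=\Lambda\mu_h(\xi)\in K$. Conversely, let $m$ be an equilibrium density and $\xi=\Lambda m$. Then $m$ is a fixed point of \eqref{eq:inner}, so $m=\mu_h(\xi)$ and $G_h(\xi)=0$. By Proposition \ref{prop:br}(3), the continuous map $\xi\mapsto\xi+G_h(\xi)$ sends $K$ into $K$. Brouwer's theorem provides a zero.

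For (2), we omit the argument $\xi$ and write
\[
\mu_h-\mu_0=P_h(\Id-I\Lambda)\big(\br_h(\mu_h)-\br_h(\mu_0)\big)+P_h(\Id-I\Lambda)(\br_h-\br_0)(\mu_0)+(P_h-\Id)\mu_0.
\]
The first term has norm at most $\frac12\|\mu_h-\mu_0\|$, and the second at most $2Lh^r$. The third is at most $Ch^r$. Indeed, $\mu_0=\br_0(\mu_0)-IG_0$, where the first summand obeys Proposition \ref{prop:br}(4) at every scale and the second is Lipschitz on $Q$ with a structural constant.

Point (3) now follows from Proposition \ref{prop:br}(1)--(2). The required approximation of $(G_h,W_h)(\xi)$ is obtained by using $\mu^l$ in place of $\mu_h(\xi)$.
\end{proof}

\subsection{Algorithm and main results}

\begin{alg}[Deflated Newton algorithm for \eqref{eq:mfg}]\label{alg:2}
Let $k\ge4$.
\begin{itemize}
\item \textbf{Step 1.} Apply Algorithm \ref{alg:1} to $(G_h,W_h)$ with budget $\lfloor k/2\rfloor$. Let $\xi$ be its output.
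\item \textbf{Step 2.} Perform $l=\lfloor k/2\rfloor-1$ steps of \eqref{eq:inner}, and return $(p_h^k,m_h^k)=(\bp_h(\mu^l),\br_h(\mu^l))$.
\end{itemize}
\end{alg}

The algorithm uses at most $k$ best responses. Besides these and the evaluations of $\mathcal{W}$, it uses only the structural constants.

\begin{thm}[Linear rate]\label{thm:linear}
Let Assumptions \ref{ass:A}--\ref{ass:C} hold true and let $r\in(0,1)$. There exist an equilibrium $(\nabla u^*,m^*)$ of \eqref{eq:mfg}, which minimizes $\mathcal{W}$ among all equilibria, and constants $C>0$ and $c\in(0,1)$ such that
\[
\|m_h^k-m^*\|+\|p_h^k-\nabla u^*\|\le C\,(c^k+h^r)
\]
for every $k\ge4$ and every admissible mesh. In particular, the error is of order $h^r$ after $O(\log(1/h))$ best responses.
\end{thm}

The constants $C$ and $c$ depend on the game, and not only on its bounds. The second result concerns the discrete system. It is uniform in the game and has no term in $h$.

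\begin{thm}[Uniform rate]\label{thm:uniform}
Let Assumptions \ref{ass:A} and \ref{ass:B} hold true. There exist structural constants $N$ and $C$ and an algorithm with the following property. For every admissible mesh and every $\varepsilon\in(0,\frac12]$, it uses at most $C\log^{N+1}(1/\varepsilon)$ best responses and returns $m\in\mathcal{C}$ such that $\|\br_h(m)-m\|\le\varepsilon$.
\end{thm}

\subsection{Proof of the linear rate of convergence}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
By Lemma \ref{lem:reduction}(3), Proposition \ref{prop:newton} applies. Let $z\in Z^*$ be the point that it provides, and set $m^*=\mu_0(z)$ and $\nabla u^*=\bp_0(m^*)$. By Lemma \ref{lem:reduction}(1), this pair is an equilibrium, and it minimizes $\mathcal{W}$ among all equilibria. Moreover,
\[
\|\mu^l-m^*\|\le\|\mu^l-\mu_h(\xi)\|+\|\mu_h(\xi)-\mu_0(\xi)\|+2|\xi-z|\le C(c^k+h^r)
\]
for some $c\in(0,1)$. Since $m^*=\br_0(m^*)$, Proposition \ref{prop:br}(1)--(2) gives
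\[
\|m_h^k-m^*\|+\|p_h^k-\nabla u^*\|\le2L\big(\|\mu^l-m^*\|+h^r\big).\qedhere
\]
\end{proof}

\subsection{Proof of the uniform rate of convergence}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
We take $\mathcal{W}=0$. Cover $K$ by a structural number of real cubes of radius $\kappa$ centered in $K$. Fix an integer $q\ge1$. On each cube, compute $G_h$ within $L_12^{-q}$ at the $q^N$ tensor Chebyshev nodes. Let $\tilde G$ be the polynomial of degree less than $q$ in each variable that interpolates these values. This takes at most $Cq^{N+1}$ best responses.

On each cube, Cauchy's estimates give $|\partial_i^qG_h|\le q!\,L_1(2\kappa)^{-q}$. The error of interpolation in one variable is thus at most $2L_14^{-q}$. The one-dimensional interpolation operator has norm at most $1+\frac2\pi\log q\le q$. Interpolating one variable after another, and accounting for the errors in the values, we obtain
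\[
|\tilde G-G_h|\le Cq^N2^{-q}\qquad\text{on each cube.}
\]
Choose a cube, and a point $\xi$ of $K$ in this cube, for which $|\tilde G(\xi)|$ is within $2^{-q}$ of the least possible value. This is a polynomial problem in $N$ variables, which involves no best response. Since $G_h$ has a zero in $K$, we get $|G_h(\xi)|\le Cq^N2^{-q}$.

Return $m=\br_h(\mu^q)\in\mathcal{C}$, where $\mu^q$ is given by \eqref{eq:inner}. By Lemma \ref{lem:reduction}(1),
\[
\|\br_h(m)-m\|\le L\|m-\mu^q\|\le L\big(|G_h(\xi)|+(L+1)2^{-q}\big)\le Cq^N2^{-q}.
\]
It remains to take $q=\lceil C\log(1/\varepsilon)\rceil$, with $C$ structural and large enough.
\end{proof}

\subsection{Discussion on the convergence constants}

The dimension $N$ can be traced through the proofs, and it is very large when $\sigma$ is small. The constants of Theorem \ref{thm:linear} depend in addition on the first suitable candidate and on the margins by which its predecessors fail. We have no bound on these quantities.

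We now show that analyticity cannot be replaced by finite smoothness in Theorem \ref{thm:uniform}. Take $h=0$, $H=\frac12|p|^2$, $\mi=1$ and
\[
g(x,\mu)=\sum_{i=1}^nb_i(y(\mu))\cos(2\pi ix_1),\qquad y_i(\mu)=\int_{\T^d}\mu(x)\cos(2\pi ix_1)\,dx,
\]
where $b\colon\R^n\to\R^n$. Each best response is determined by one value of $b$.

\begin{prop}\label{prop:lower}
Let $s\ge1$ and $n\ge3$ be integers. There exist a bounded subset $\mathfrak{B}$ of $C_b^s(\R^n;\R^n)$ and $c>0$ such that the following holds for all small $\varepsilon$. Any deterministic method that accesses $b$ only through its values, and returns for every $b\in\mathfrak{B}$ a real $m\in\mathcal{X}$ with $\|\br_0(m)-m\|\le\varepsilon$, needs at least $c\,\varepsilon^{-(n-2)/(s+1)}$ values in the worst case.
\end{prop}

\begin{proof}
We use the theorem of Hirsch, Papadimitriou and Vavasis \cite{HPV} in the following form. There exist $L',c'>0$ such that, for small $\varepsilon'$, any deterministic method that finds a point with $|\Gamma(w)-w|\le\varepsilon'$ for every $L'$-Lipschitz map $\Gamma$ of $[-1,1]^n$ into itself needs at least $c'(\varepsilon')^{-(n-2)}$ values of $\Gamma$. Here $|\cdot|$ is the maximum norm.

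For $a\in\R^n$, let $\Phi(a)=y(m(1))$, where $m$ is the response to the terminal cost $\sum_ia_i\cos(2\pi ix_1)$. The Cole-Hopf formula shows that $\Phi$ is smooth, and $\Phi(0)=0$. Linearizing the two equations, we find that $D\Phi(0)$ is diagonal, with entries $-(1-e^{-8\pi^2i^2\sigma})/(4\sigma)$. So $\Phi$ has a smooth inverse near $[-2\gamma,2\gamma]^n$, for some $\gamma>0$.

Let $\Pi$ be the projection onto $[-1,1]^n$. Let $\psi\ge0$ be smooth and supported in $(-1,1)^n$, with integer translates adding up to one. Let $\chi$ be smooth and odd, with bounded derivatives, such that $\chi(t)=t$ on $[0,1]$ and $1\le\chi(t)\le\min\{t,2\}$ for $t\ge1$. Given $\Gamma$ and $\ell\in(0,1)$, set
\[
\Gamma_\ell(w)=\sum_{z\in\ell\mathbb{Z}^n}\psi\Big(\frac{w-z}{\ell}\Big)\Gamma(\Pi z),\qquad\tilde\Gamma_i(w)=(1-\ell^s)\chi(w_i)+\ell^s\,\Gamma_{\ell,i}(w),
\]
and $b(y)=\Phi^{-1}(\gamma\tilde\Gamma(y/\gamma))$. These maps $b$ form a bounded subset $\mathfrak{B}$ of $C_b^s$. One value of $b$ requires at most $2^n$ values of $\Gamma$.

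We have $|\Gamma_\ell(w)-\Gamma(\Pi w)|\le L'\ell$. Distinguishing the cases $|w_i|\le1$ and $|w_i|>1$ in each coordinate, we also have
\[
|\tilde\Gamma(w)-w|\ge\ell^s\,|\Gamma_\ell(w)-\Pi w|.
\]
Choose $\ell$ such that $\gamma\ell^{s+1}=\varepsilon$. Suppose that $\|\br_0(m)-m\|\le\varepsilon$, and let $w=y(m(1))/\gamma$. By construction, $y(\br_0(m)(1))=\gamma\tilde\Gamma(w)$, so that $|\tilde\Gamma(w)-w|\le\ell^{s+1}$. Hence $|\Gamma(\Pi w)-\Pi w|\le(1+L')\ell$, and the quoted theorem gives the result.
\end{proof}

Since $n$ is arbitrary, no single algebraic rate holds for all bounded classes of $C^s$ couplings. This is a worst-case statement. It does not decide whether a linear rate, with constants depending on the game, is possible for smooth non-analytic data.

\section{Conclusion}

For second-order MFGs that are analytic in the momentum and the density and satisfy Assumption \ref{ass:B}, the mesh-independent estimate \eqref{eq:goal} requires neither monotonicity, nor a potential, nor stability. It can even be achieved at the best equilibrium for a given analytic criterion. The diffusion confines the difficulty to a fixed number of coarse unknowns, and analyticity turns a singular equilibrium into a regular zero of a deflated system.

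Several questions remain open. We do not know whether the discrete system itself can be solved at a mesh-independent linear rate below the level $h^r$. Effective bounds on the deflated system, for instance for polynomial data, would make the constants of Theorem \ref{thm:linear} explicit, and a practical method would have to construct this system instead of searching for it. Finally, our estimates use $\sigma>0$ in an essential way, and they do not apply to first-order games.

\begin{thebibliography}{99}

\bibitem{ABPR} E.~L. Allgower, K.~B\"ohmer, F.~A. Potra, W.~C. Rheinboldt, A mesh-independence principle for operator equations and their discretizations, \emph{SIAM J. Numer. Anal.} 23 (1986).

\bibitem{Am} H.~Amann, Saddle points and multiple solutions of differential equations, \emph{Math. Z.} 169 (1979).

\bibitem{BEVZ} E.~Bayraktar, I.~Ekren, L.~Vy, Z.~Zhang, Primal-dual Kullback-Leibler mirror-prox for dynamic mean field games, arXiv:2611.21837.

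\bibitem{BLS} J.~Berry, O.~Ley, F.~J. Silva, Approximation and perturbations of stable solutions to a stationary mean field game system, arXiv:2402.16377.

\bibitem{BM} E.~Bierstone, P.~D. Milman, Semianalytic and subanalytic sets, \emph{Publ. Math. IH\'ES} 67 (1988).

\bibitem{BLP} J.~F. Bonnans, K.~Liu, L.~Pfeiffer, Error estimates of a theta-scheme for second-order mean field games, \emph{ESAIM Math. Model. Numer. Anal.} 57 (2023).

\bibitem{BC} A.~Briani, P.~Cardaliaguet, Stable solutions in potential mean field game systems, \emph{NoDEA} 25 (2018).

\bibitem{CH} P.~Cardaliaguet, S.~Hadikhanloo, Learning in mean field games: the fictitious play, \emph{ESAIM Control Optim. Calc. Var.} 23 (2017).

\bibitem{FP} C.~Foias, G.~Prodi, Sur le comportement global des solutions non-stationnaires des \'equations de Navier-Stokes en dimension 2, \emph{Rend. Sem. Mat. Univ. Padova} 39 (1967).

\bibitem{Go} E.~M. Gold, Language identification in the limit, \emph{Information and Control} 10 (1967).

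\bibitem{HPV} M.~D. Hirsch, C.~H. Papadimitriou, S.~A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, \emph{J. Complexity} 5 (1989).

\bibitem{HMC} M.~Huang, R.~P. Malham\'e, P.~E. Caines, Large population stochastic dynamic games: closed-loop McKean-Vlasov systems and the Nash certainty equivalence principle, \emph{Commun. Inf. Syst.} 6 (2006).

\bibitem{LL} J.-M. Lasry, P.-L. Lions, Mean field games, \emph{Jpn. J. Math.} 2 (2007).

\bibitem{LaP} P.~Lavigne, L.~Pfeiffer, Generalized conditional gradient and learning in potential mean field games, arXiv:2209.12772.

\bibitem{LVZ} A.~Leykin, J.~Verschelde, A.~Zhao, Newton's method with deflation for isolated singularities of polynomial systems, \emph{Theoret. Comput. Sci.} 359 (2006).

\bibitem{Light} B.~Light, Computing and learning stationary mean field equilibria with low-dimensional interactions: algorithms and applications, arXiv:2502.12024.

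\bibitem{LP} K.~Liu, L.~Pfeiffer, A mesh-independent method for second-order potential mean field games, arXiv:2310.20041.

\bibitem{NS} H.~Nakamura, N.~Saito, On the convergence rates of generalized conditional gradient method for fully discretized mean field games, arXiv:2602.11640.

\bibitem{NLC} L.~Nurbekyan, S.~Liu, Y.~T. Chow, Monotone inclusion methods for a class of second-order non-potential mean-field games, arXiv:2403.20290.

\bibitem{OWM} T.~Ojika, S.~Watanabe, T.~Mitsui, Deflation algorithm for the multiple roots of a system of nonlinear equations, \emph{J. Math. Anal. Appl.} 96 (1983).

\bibitem{SK} G.~M. Shroff, H.~B. Keller, Stabilization of unstable procedures: the recursive projection method, \emph{SIAM J. Numer. Anal.} 30 (1993).

\bibitem{Wi} A.~J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, \emph{J. Amer. Math. Soc.} 9 (1996).

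\bibitem{YGH} B.~Yardim, A.~Goldman, N.~He, When is mean-field reinforcement learning tractable and relevant?, \emph{Proc. AAMAS} (2024), arXiv:2402.05757.

\bibitem{YCLZ} J.~Yu, X.~Cheng, J.-G. Liu, H.~Zhao, Convergence analysis and acceleration of fictitious play for general mean-field games via the best response, arXiv:2411.07989.

\end{thebibliography}

\end{document}
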